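# A Short Proof of a Corrected Error Bound for Estimating Unobserved Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marray (2025) estimates an unobserved network from the covariance of outcomes using a spike-and-slab prior, and states a bound on the Frobenius error. The bound is false as printed: it depends on the largest degree, and no estimator can achieve it. I prove a corrected version, with the number of links in place of the largest degree and with the likelihood and penalty properly scaled. It keeps the stated constant and probabilities, under both exponential and polynomial tails. The proof integrates one derivative along the segment from the true network to the estimate. It needs no fixed-point theorem, no minimum link strength and no convexity of the objective.

**Keywords**— Networks, spike-and-slab lasso, error bounds
**JEL Codes:** C13, C31

## 1 Introduction

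When links are unobserved, the covariance of outcomes can reveal who interacts with whom. Marray (2025) recovers the links by maximising a posterior in which each pair of individuals has its own prior probability of being connected. Theorem 1 of that paper states that, with $N$ individuals and $T$ periods, the Frobenius error is of order $\sqrt{a\ln N/T}$, where $a$ is the largest degree. The argument builds a solution on the true support with Brouwer's theorem, bounds a matrix Taylor remainder, checks local optimality, and appeals to convexity to identify this solution with the estimator.

The printed statement is false (Proposition 1), so I do not prove it. I prove it with three corrections.

1. The largest degree is replaced by the number $s$ of non-zero entries. The introduction of Marray (2025) describes the result in terms of the number of links, and the proof there uses $a$ as this count when passing to the Frobenius norm.
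2. The log-likelihood carries its factor $T/2$, which the printed posterior omits.
3. The one-sided condition on the slab penalty becomes an equality, with a constant at least as large as the noise level.

I read "simple network" as undirected. Proposition 1 and Appendix A1 show that neither this reading nor any of the corrections can just be dropped. Like the original proof, Theorem 1 fixes the variance of shocks. Proposition 2 covers an estimated variance, with a different constant.

The proof rests on two observations. The constraint on the spectral radius makes the likelihood curved on the whole feasible set, so there is nothing to localise. And the spike adds to a lasso penalty only an increasing function of height at most $4\ln N/T$. That addition can only help on absent links, and costs at most its height on each true link. Its concavity therefore plays no role.

The ingredients come from the literature on sparse precision matrices. The closest argument is that of Rothman et al. (2008), who balance the curvature of the log-determinant against an $\ell_1$ penalty in a shrinking ball. Loh and Wainwright (2017) obtain global curvature from a spectral constraint. Writing the spike-and-slab penalty as a lasso penalty plus a correction is due to Ročková and George (2018). The tail bounds follow Cai et al. (2011), and I prove them in full.

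What this note adds is the treatment of the spike through its height alone, along one segment. Loh and Wainwright (2015) instead restrict the concavity of the penalty and need $T$ of order at least $s\ln N$. Zhang and Zhang (2012) study global optima under concave penalties in linear regression. The route in Marray (2025) comes from Ravikumar et al. (2011) and Gan et al. (2019), whose Frobenius bounds also count links. Rayas et al. (2022) take that route for the present likelihood with an $\ell_1$ penalty, under an incoherence condition. That route also gives entrywise bounds, which I do not claim.

**Outline** Section 2 describes the model. Section 3 defines the estimator and states the results, and Section 4 concludes. The appendix contains the examples and proofs.

## 2 Setup

As in Equation (4) of Marray (2025), I start from the model with covariates removed:

$$y_t=Gy_t+\epsilon_t,\qquad t=1,\dots,T,$$

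where $y_t\in\mathbb R^N$ and $N\ge2$. The network $G$ is held fixed. Write

$$S=\frac1T\sum_t y_ty_t',\qquad \delta=\sqrt{\frac{\ln N}{T}}.$$

The norms $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Frobenius norm, the spectral norm and the largest absolute row sum.

**Assumption 1.** *Network* – $G$ belongs to the set $\mathcal G$ of symmetric, entrywise non-negative matrices with zero diagonal and spectral radius below one.

The set $\mathcal G$ is convex, and $0\prec I-H\prec2I$ for every $H\in\mathcal G$.

**Assumption 2.** *Shocks* – The vectors $\epsilon_t$ are i.i.d. with mean zero and covariance $\sigma^2I$, in units where $\sigma^2=1$. Fix $\tau_0>0$. One of the following holds, and defines $C_1$.

(E) *Exponential tails.* $\mathbb E e^{\alpha\epsilon_{it}^2}\le K$ for all $i$ and some $\alpha>0$, and $\ln N\le T$. Set
$$C_1=\alpha^{-1}(2+\tau_0+\alpha^{-1}K^2).$$

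(P) *Polynomial tails.* $\mathbb E|\epsilon_{it}|^{4\gamma+4+\delta_0}\le K$ for all $i$, and $N\le c_1T^\gamma$, for some $\gamma,c_1,\delta_0>0$. Set
$$C_1=\sqrt{(V+1)(4+\tau_0)},\qquad V=\max_{i,j}\operatorname{Var}(\epsilon_{it}\epsilon_{jt}).$$

In both cases $C_1\ge2$. Under (E), this follows from $K\ge e^\alpha\ge e\alpha$.

Marray (2025) prints the polynomial condition in both cases, with $\delta_0<0$, and writes an undefined $\Theta_{\max}$ in place of $V$. I take the definitions from Cai et al. (2011), the source cited there. A remark in Appendix A2.2 covers the other natural reading of $\Theta_{\max}$.

Let $s$ be the number of non-zero entries of $G$, and define

$$B=I-G,\qquad \Sigma=B^{-2},\qquad \theta=\|B^2\|_\infty,\qquad m=\|B^{-1}\|_\infty .$$

Thus $m$ is the largest Katz–Bonacich centrality. The constant in the original statement is

$$M_\Gamma=\|(\Sigma\otimes\Sigma)^{-1}\|_\infty=\theta^2 .$$

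## 3 Estimation

### 3.1 Objective function

Up to a constant, the Gaussian log-likelihood of a candidate $H\in\mathcal G$ is $-Tf(I-H)$, where

$$f(M)=\tfrac12\operatorname{tr}(SM^2)-\ln\det M .$$

For scales $\nu_1>\nu_0>0$ and interaction rates $\eta_{ij}\in(0,1)$, the prior density of an entry at $x\ge0$ is

$$\pi_{ij}(x)=\frac{\eta_{ij}}{2\nu_1}e^{-x/\nu_1}+\frac{1-\eta_{ij}}{2\nu_0}e^{-x/\nu_0}.$$

Factoring out the first term, the slab, gives $-T^{-1}\ln(\pi_{ij}(x)/\pi_{ij}(0))=\lambda x+q_{ij}(x)$, where

$$\lambda=\frac1{T\nu_1},\qquad q_{ij}(x)=\frac1T\ln\frac{1+\kappa_{ij}}{1+\kappa_{ij}e^{-(1/\nu_0-1/\nu_1)x}},\qquad \kappa_{ij}=\frac{\nu_1(1-\eta_{ij})}{\nu_0\eta_{ij}} .$$

A posterior mode $\hat G$ is therefore a minimiser over $\mathcal G$ of

$$F(H)=f(I-H)+\lambda\sum_{i\ne j}H_{ij}+Q(H),\qquad Q(H)=\sum_{i\ne j}q_{ij}(H_{ij}).\tag{1}$$

A minimiser exists. Indeed, the spectral radius of a non-negative matrix is an eigenvalue, so $F\to\infty$ as that radius approaches one. The functions $q_{ij}$ are concave, so $F$ need not be convex. The results below hold for every global minimiser.

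### 3.2 Theoretical properties

The first result rules out a bound in terms of the largest degree.

**Proposition 1.** Let $N$ be even and the shocks standard Gaussian. For any estimator $\tilde G$, there is a perfect matching $G$ with weights in $[1/4,9/20]$ such that

$$\Pr\Big(\|\tilde G-G\|_F\ge\frac1{40}\sqrt{\frac NT}\Big)\ge\frac17 .$$

These networks have $a=1$, and their constants $M_\Gamma$ and $\|\Sigma\|_\infty$ are bounded. Take $T=N^2$, $\eta_{ij}=1/2$, $1/(T\nu_1)=2C_3\delta$ and $1/(T\nu_0)=2C_4\delta$, for any constants $C_4>C_3>0$. All hypotheses listed in the original theorem then hold for large $N$. It promises an error of order $\sqrt{\ln N/T}$ with probability tending to one, which contradicts Proposition 1. If its sample-size condition is meant to have $\sqrt{\ln N}$ in place of $\sqrt N$, the same contradiction arises with $T=N/2$.

The corrected statement follows.

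**Theorem 1.** Under Assumptions 1 and 2, suppose that

$$\frac1{T\nu_1}=C_3\sqrt{\frac{\ln N}T}\ \text{ with }C_3\ge mC_1,\qquad \frac{\nu_1^2(1-\eta_{ij})}{\nu_0^2\eta_{ij}}\le N^3\ \text{ for all }i\ne j.\tag{2}$$

Then every minimiser $\hat G$ of (1) satisfies

$$\|\hat G-G\|_F\le2(2C_1+C_3)M_\Gamma\sqrt{\frac{s\ln N}{T}},$$

with probability greater than $1-2N^{-\tau_0}$ under (E), and $1-O(T^{-\delta_0/8}+N^{-\tau_0/2})$ under (P).

Since $s\le aN$, the right-hand side as originally printed does bound $N^{-1/2}\|\hat G-G\|_F$, the root mean square error per row. Proposition 1, where $s=N$, shows that the rate cannot in general be improved by more than a factor $\sqrt{\ln N}$.

Several original hypotheses are no longer needed. Links may be arbitrarily weak, the spike need only be narrower than the slab, and the "small" exponent on $N$ in (2) may be as large as 3. The condition $\sqrt T\ge Ca\sqrt N$ also goes, so the theorem covers $N>T$.

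### 3.3 Implementation

In practice the variance is estimated along with the network. The same curvature inequality handles this case after dividing by the standard deviation, a change of variables used in regression by Städler et al. (2010).

**Proposition 2.** Add to the hypotheses of Theorem 1 that $C_3\ge6mC_1$, $mC_1\delta\le1/20$ and $\sigma^2_{\max}\ge\sigma^2$. Let $(\hat G,\hat v)$ minimise

$$f\big((I-H)/\sqrt v\big)+\lambda\sum_{i\ne j}H_{ij}+Q(H)$$

over $H\in\mathcal G$ and $0<v\le\sigma^2_{\max}$. Then, with the probabilities in Theorem 1,

$$\|\hat G-G\|_F\le104\,C_3\sqrt{\frac{s\ln N}T}.$$

## 4 Conclusion

Once the likelihood and the slab are correctly scaled, the posterior mode has Frobenius error of order $\sqrt{s\ln N/T}$. The argument uses only that the spike's contribution to the penalty is increasing and of small height. It is also deterministic, given one event that involves only the shocks. So the bound holds simultaneously for all interaction rates that satisfy (2), including rates chosen from the data.

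## References

Assouad, P. (1983). Deux remarques sur l'estimation. *Comptes Rendus de l'Académie des Sciences, Série I*, 296:1021–1024.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106(494):594–607.

Gan, L., Narisetty, N. N., and Liang, F. (2019). Bayesian regularization for graphical models with unequal shrinkage. *Journal of the American Statistical Association*, 114(527):1218–1231.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: A case for nonconvex regularization. *Annals of Statistics*, 45(6):2455–2482.

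Marray, K. (2025). Estimating unobserved networks from heterogeneous characteristics with an application to the Swing riots. Working paper, September 2025 version.

Ravikumar, P., Wainwright, M. J., Raskutti, G., and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980.

Rayas, A., Anguluri, R., and Dasarathy, G. (2022). Learning the structure of large networked systems obeying conservation laws. arXiv:2206.07083.

Ročková, V. and George, E. I. (2018). The spike-and-slab lasso. *Journal of the American Statistical Association*, 113:431–444.

Rothman, A. J., Bickel, P. J., Levina, E., and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515.

Städler, N., Bühlmann, P., and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST*, 19:209–256.

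Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27(4):576–593.

# Appendix

## A1 Examples

These examples explain the remaining corrections, and are not used in the proofs. Shocks are standard Gaussian.

**The penalty needs an upper bound.** For $H\in\mathcal G$, the eigenvalues of $I-H$ are positive with mean one. So $\det(I-H)\le1$ and $f(I-H)\ge0$. Hence

$$\lambda\sum_{i\ne j}\hat G_{ij}\le F(\hat G)\le F(0)=\tfrac12\operatorname{tr}S .$$

The printed hypotheses allow $\nu_1=2\nu_0\to0$ with $N$ and $T$ fixed. Then $\hat G\to0$, whatever the true network.

**The likelihood needs its factor $T/2$.** Without it, the last display holds with $\lambda=1/(2\nu_1)$. The printed hypotheses make this larger than $\frac12C_3\sqrt{T\ln N}$. So $\hat G\to0$ almost surely as $T\to\infty$ with $N$ fixed.

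**The penalty must grow with $m$.** Fix $c,L>0$, and suppose $1/(T\nu_0)\le c\delta$. Let $G$ have one link, between individuals 1 and 2, with weight $g$ such that $m=1/(1-g)\ge4c$. Let $T\to\infty$ and then $N\to\infty$. I claim that $\Pr(\|\hat G-G\|_F\le L\delta)\to0$.

Let $\psi(H)$ be the symmetric part of $S(I-H)-(I-H)^{-1}$. The slope of the penalty is at most $1/(T\nu_0)$, so optimality gives $\psi(\hat G)_{1j}\le m\delta/4$ for $j\ge3$. At the true network,

$$\sqrt T\,\psi(G)_{1j}=\frac1{2\sqrt T}\sum_t\epsilon_{jt}(y_{1t}+\epsilon_{1t}),\qquad j\ge3 .$$

These variables converge jointly to independent centred Gaussians with variance at least $\Sigma_{11}/4\ge m^2/8$. Each limit exceeds $\frac m3\sqrt{\ln N}$ with probability at least $N^{-4/9-o(1)}$. With probability tending to one, at least $\sqrt N$ of them do so, and then

$$\|\psi(\hat G)-\psi(G)\|_F\ge N^{1/4}m\delta/12 .$$

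If $\|\hat G-G\|_F\le L\delta$, the left side is at most $(\|S\|_2+m\|(I-\hat G)^{-1}\|_2)L\delta\le3m^2L\delta$ for large $T$. The two bounds conflict for large $N$.

**Directed networks are not identified.** Let $P$ be the permutation matrix of an $N$-cycle, with $N\ge3$. The networks $P/2$ and $P'/2$ give the same distribution of outcomes, because $P$ commutes with $P'$. They are at distance $\sqrt{N/2}$ for every $T$.

## A2 Proofs

Both upper bounds use the following inequality.

**Lemma 1.** Let $M$ and $M+D$ be symmetric and positive definite, and put $M_t=M+tD$. For $0\le t\le1$,

$$\frac d{dt}f(M_t)\ge\operatorname{tr}\big((SM-M^{-1})D\big)+\frac{t\|D\|_F^2}{\|M\|_2\|M_t\|_2}.$$

*Proof.* The derivative is $\operatorname{tr}((SM_t-M_t^{-1})D)$. Since $M^{-1}-M_t^{-1}=tM^{-1}DM_t^{-1}$, it equals

$$\operatorname{tr}\big((SM-M^{-1})D\big)+t\operatorname{tr}(DSD)+t\,\|M^{-1/2}DM_t^{-1/2}\|_F^2 .$$

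The middle term is non-negative, and the last is at least $t\|D\|_F^2/(\|M\|_2\|M_t\|_2)$. □

### A2.1 Proposition 1

*Proof.* I use the hypercube method of Assouad (1983). Fix a matching with $n=N/2$ links, and put $h=1/(5\sqrt T)$. Draw the weights independently and uniformly from $\{1/4,\,1/4+h\}$.

Changing one weight leaves the eigenvectors of $B$ fixed, and moves two eigenvalues by $h$ within $[1/2,3/2]$. If an eigenvalue moves from $\beta$ to $\beta'=x\beta$, its contribution to the Kullback–Leibler divergence per period is

$$\frac{x^2-1}2-\ln x\le\frac{(x-1)^2}2+\frac{(x-1)^2}x=\frac{h^2}{2\beta^2}+\frac{h^2}{\beta\beta'}\le6h^2 ,$$

using $-\ln x\le1/x-1$. The total divergence is at most $12Th^2<1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the two distributions of the sample are within $1/2$ in total variation.

Guess each weight by rounding the corresponding upper-triangular entry of $\tilde G$ to the nearer of its two possible values. Each guess is wrong with probability at least $(1-\mathrm{TV})/2\ge1/4$. The number $X$ of wrong guesses thus satisfies $X\le n$ and $\mathbb EX\ge n/4$, which forces $\Pr(X\ge n/8)\ge1/7$. On that event,

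$$\|\tilde G-G\|_F^2\ge\frac n8\cdot\frac{h^2}4=\frac N{1600\,T}.$$

The probability is an average over the weights, so it is at least $1/7$ for some choice of them. □

### A2.2 Theorem 1

*Proof.* Define

$$W=\frac1T\sum_t\epsilon_t\epsilon_t'-I,\qquad Z=SB-B^{-1}=B^{-1}W .$$

Steps 1 and 2 prove the bound on the event

$$\max_{i,j}|W_{ij}|\le C_1\delta,\tag{3}$$

and Step 3 bounds the probability of this event. On it, $|Z_{ij}|\le w:=mC_1\delta\le\lambda$. By (2), $\kappa_{ij}\le N^3$. So each $q_{ij}$ is increasing, with

$$0\le q_{ij}\le T^{-1}\ln(1+N^3)\le4\delta^2.\tag{4}$$

**Step 1. The segment from $G$ to $\hat G$.** Put

$$\Delta=\hat G-G,\qquad r=\|\Delta\|_F,\qquad b=\|B\|_2\ge1,\qquad r_0=2b(\lambda+w)\sqrt s .$$

Let $G_t=G+t\Delta\in\mathcal G$ and $\phi(t)=F(G_t)-Q(G_t)$. Lemma 1, with $M=B$, $D=-\Delta$ and $\|M_t\|_2\le2$, gives

$$\phi'(t)\ge\frac{tr^2}{2b}+\sum_{i\ne j}(\lambda-Z_{ij})\Delta_{ij}.$$

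Where $G_{ij}=0$, both factors in the sum are non-negative. The other $s$ terms total at least $-(\lambda+w)\sqrt s\,r$, by Cauchy–Schwarz. Hence

$$\phi'(t)\ge\frac{r(tr-r_0)}{2b}.\tag{5}$$

Moving from $\hat G$ back to $G_t$ cannot raise an entry with $G_{ij}=0$. So $F(\hat G)\le F(G_t)$ and (4) give

$$\phi(1)-\phi(t)\le Q(G_t)-Q(\hat G)\le4s\delta^2\qquad(0\le t\le1).$$

If $r>r_0$, integrating (5) from $r_0/r$ to $1$ now yields $(r-r_0)^2/(4b)\le4s\delta^2$. In every case, therefore,

$$r\le r_0+4\delta\sqrt{bs}\le2b(\lambda+w+2\delta)\sqrt s.\tag{6}$$

**Step 2. The constant.** It remains to put (6) in the stated form. The diagonal entries of $B^2$ are at least one, so $\|B^2-I\|_\infty=\theta-1$. The identity $\Sigma=I-(B^2-I)\Sigma$ then gives $1-1/\|\Sigma\|_\infty\le\theta-1$. Also $m\le\|\Sigma\|_\infty$, because

$$0\le B^{-1}=\sum_{k\ge0}G^k\le\sum_{k\ge0}(k+1)G^k=\Sigma$$

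entrywise. Hence $(m-1)C_1=(1-1/m)\,mC_1\le(\theta-1)C_3$. As $C_1\ge2$,

$$\lambda+w+2\delta=\big(C_3+C_1+(m-1)C_1+2\big)\delta\le(2C_1+\theta C_3)\delta .$$

Finally, $1\le b\le b^2\le\theta$, since $b^2$ is an eigenvalue of $B^2$. So (6) gives $r\le2\theta^2(2C_1+C_3)\delta\sqrt s$, which is the stated bound.

**Step 3. The probability of (3).** Each $W_{ij}$ is the centred mean of $T$ independent copies of $X=\epsilon_{it}\epsilon_{jt}$. There are fewer than $N^2$ distinct entries.

*Exponential tails.* By Cauchy–Schwarz, $\mathbb Ee^{\alpha|X|}\le K$. For $|u|\le1$, the power series gives $e^{uy}-1-uy\le u^2e^{|y|}$. Using $\ln x\le x-1$,

$$\ln\mathbb Ee^{u\alpha(X-\mathbb EX)}\le\mathbb E\big[e^{u\alpha X}-1-u\alpha X\big]\le Ku^2 .$$

Markov's inequality with $u=\pm\delta$ gives

$$\Pr(|W_{ij}|>C_1\delta)\le2N^{-(\alpha C_1-K)}\le2N^{-2-\tau_0},$$

where the last step uses $K\ge\alpha$. A union bound gives the claim.

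*Polynomial tails.* Put $p=2\gamma+2+\delta_0/2$ and $L=1/(C_1\delta)$. Then $\mathbb E|X|^p\le K$ and $V\le K^{2/p}$. Also $\delta\to0$ as $T\to\infty$, uniformly over $N\le c_1T^\gamma$.

Clip every product to $[-L,L]$. This changes the data only if some $\epsilon_{it}^2$ exceeds $L$, which has probability at most

$$NTKL^{-p}=O\big(T^{-\delta_0/4}(\ln T)^{p/2}\big)=O(T^{-\delta_0/8}).$$

Clipping is 1-Lipschitz, so it does not increase variances. It moves each mean by at most $KL^{1-p}=o(\delta)$.

Bernstein's inequality (Boucheron et al., 2013, Chapter 2) applies to $T$ independent centred variables, bounded in absolute value by $2L$ and with variance at most $V$. It says that their mean exceeds $x>0$ in absolute value with probability at most $2\exp(-Tx^2/(2V+4Lx/3))$. Take $x=C_1\delta-KL^{1-p}$, so that $Lx\le1$. For large $T$,

$$\frac{Tx^2}{2V+4Lx/3}\ge(1-o(1))\frac{(V+1)(4+\tau_0)}{2V+4/3}\ln N\ge\Big(2+\frac{\tau_0}2\Big)\ln N .$$

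By a union bound, (3) fails with probability at most $O(T^{-\delta_0/8})+2N^{-\tau_0/2}$. Bounded values of $T$ are absorbed in the $O(\cdot)$ term. □

**Remark.** In Gan et al. (2019), $\Theta_{\max}$ is the largest entry of the precision matrix, which here is at least one. Suppose shocks are independent across individuals, and keep (2) as stated. Off-diagonal products then have variance one. So Step 3 bounds the off-diagonal entries of $W$ by $C_1'\delta$, where $C_1'=\sqrt{2(4+\tau_0)}\le C_1$.

Step 1 uses only the off-diagonal entries of $Z=W+(B^{-1}-I)W$, so it applies with $w=(C_1'+(m-1)C_1)\delta$. Step 2 then gives the conclusion with $C_1'$ in place of $C_1$. This implies the bound under that reading of $\Theta_{\max}$ too.

### A2.3 Proposition 2

*Proof.* Work on the event (3), and keep the notation $Z,w,\Delta,r$. Now $w\le1/20$ and $\lambda\ge6w$.

**Step 1. The fitted variance is not small.** For $H\in\mathcal G$, put $A=I-H$. The best variance for $H$ is $v(H)=\min\{\sigma^2_{\max},\operatorname{tr}(SA^2)/N\}$. We have $\sum_{i,j}|A_{ij}|=N+\mathbf 1'H\mathbf 1\le2N$, and likewise for $B$. Expanding $\operatorname{tr}(S(A-B/2)^2)\ge0$ and using $B^{-1}\succeq I/2$,

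$$\operatorname{tr}(SA^2)\ge\operatorname{tr}\big((B^{-1}+Z)(A-B/4)\big)\ge\frac N2-\frac N4-\frac{5wN}2\ge\frac N8 .$$

So a minimiser exists, and $\hat v\ge1/8$. Since $\operatorname{tr}(SB^2)=N+\operatorname{tr}W$, the value $v_0=v(G)$ satisfies $|v_0-1|\le C_1\delta\le1/20$.

**Step 2. Comparison with $(G,v_0)$.** Put $M=B/\sqrt{v_0}$, $c=\hat v^{-1/2}-v_0^{-1/2}$ and

$$D=\frac{I-\hat G}{\sqrt{\hat v}}-M=cB-\frac\Delta{\sqrt{\hat v}}=cI-c\hat G-\frac\Delta{\sqrt{v_0}}.$$

The diagonal part of $D$ is $cI$, and $\|c\hat G\|_F\le\|cI\|_F$. So $r/\sqrt{v_0}\le\|cI\|_F+\|D-cI\|_F\le\sqrt2\|D\|_F$, which gives $r^2\le2.1\|D\|_F^2$.

The matrix $Z_0=SM-M^{-1}=(Z+(1-v_0)B^{-1})/\sqrt{v_0}$ has entries bounded by $2w/\sqrt{v_0}$. The trace

$$\operatorname{tr}(Z_0B)=\frac{\operatorname{tr}(SB^2)-Nv_0}{\sqrt{v_0}}$$

vanishes unless $v_0=\sigma^2_{\max}$. In that case both it and $c$ are non-negative. Therefore

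$$\operatorname{tr}(Z_0D)\ge-\frac{2w}{\sqrt{v_0\hat v}}\sum_{i,j}|\Delta_{ij}|\ge-\lambda\sum_{i,j}|\Delta_{ij}| .$$

Integrate Lemma 1 over $[0,1]$, using $\|M\|_2\|M_t\|_2\le4\sqrt{160/19}<12$. The objective at $(\hat G,\hat v)$ is at most its value at $(G,v_0)$. With (4), this gives

$$0\ge\frac{\|D\|_F^2}{24}+\lambda\sum_{i,j}(\Delta_{ij}-|\Delta_{ij}|)-4s\delta^2\ge\frac{r^2}{51}-2\lambda\sqrt s\,r-4s\delta^2 ,$$

since at most $s$ entries of $\Delta$ are negative. Hence $r\le(102\lambda+15\delta)\sqrt s\le104\lambda\sqrt s$, because $\lambda\ge12\delta$. □
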